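\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\AEn}{\mathrm{AE}}
\newcommand{\AW}{\mathrm{AW}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Query Complexity of Comparing Probability Measures\\ with Anchor Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Anchor Energy (AE) distance of \citet{sato} compares two $n\times n$ cost matrices in $O(n^2\log n)$ time, about the time needed to read them. We ask how many entries must be read when costs lie in $[0,1]$ and a small additive error $\eps$ is allowed. We give a randomized algorithm that takes $O(\eps^{-2}\log(1/\eps))$ queries and time for every $n$. We prove that for $n\ge\eps^{-1.01}$ this is optimal, \emph{including the logarithm}, even on metric spaces with uniform weights. For uniform weights and the same range of $n$, algorithms that fix their queries in advance have complexity $\Theta(\eps^{-2}\log(1/\eps)\log\log(1/\eps))$. Also for uniform weights, $o(n^2)$ queries suffice exactly when $n\eps\to\infty$. In contrast, the Anchor Wasserstein distance of order one, with zero or sufficiently small regularization, takes $2^{\Theta(1/\eps)}$ queries on large uniform spaces. As a by-product we determine the worst-case sample complexity of the nested expectation $\E\,|\E[X\mid Z]|$ for bounded $X$. It is a logarithmic factor below the general guarantee of multilevel Monte Carlo.
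\end{abstract}

\section{Introduction}
Two measures that live in unrelated spaces can be compared through their internal distances. \citet{memoli} attached to each point the distribution of its distances to the other points, and bounded the Gromov--Wasserstein distance from below by transporting one family of such distributions onto the other. \citet{sato} call the regularized version of this bound the Anchor Wasserstein (AW) distance, and compute it in cubic time. Their main result concerns the Anchor Energy (AE) distance, in which an energy distance replaces the outer transport problem. They compute AE exactly in $O(n^2\log n)$ time with a sweep line.

\textbf{Below the size of the input.} The input has $n^2$ entries, so a substantially faster method has to leave most of them unread. This is also desirable when each entry is expensive to obtain. The sliced bound of \citet{piening} starts by sorting every row, and so remains quadratic. Subsampling $m$ points, as in the experiments of \citet{sato}, gives fluctuations of order $m^{-1/2}$, which means $\eps^{-4}$ entries for accuracy $\eps$. We ask for the best possible number of entries, in the query model of \citet{indyk}.

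\textbf{Nested expectations.} AE is built from averages of absolute values of averages (Section~\ref{sec:alg}). For such quantities, multilevel Monte Carlo \citep{giles} gives $O(\eps^{-2}\log^2(1/\eps))$ samples. Antithetic versions reach $O(\eps^{-2})$ under assumptions that keep the inner average from being close to zero too often \citep{bujok,goda}. These assumptions can fail for anchors, since many points may see almost the same distances. Adaptive inner sampling has been used for threshold probabilities, also under regularity assumptions \citep{broadie,hajiali}. The work closest to ours in method is that of \citet{lee}. They estimate the fraction of positively biased coins in a population whose biases are bounded away from zero, using stopped random walks, and prove a matching adaptive lower bound. We assume no gap, and the interaction between the scales of the bias is what determines our rates.

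\textbf{Contributions.} Our main result is that the query complexity of AE is $\Theta(\eps^{-2}\log(1/\eps))$ for costs in $[0,1]$, small $\eps$ and $n\ge\eps^{-1.01}$. The algorithm saves a logarithm over multilevel Monte Carlo by means of the ballot theorem. The lower bound shows that the remaining logarithm is necessary for every adaptive algorithm. Second, for uniform weights we determine the nonadaptive complexity down to $\eps\asymp1/n$, where a constant fraction of the input must be read. In the range above it is larger by a factor $\log\log(1/\eps)$. Third, we show that AW of order one, with small regularization, takes $2^{\Theta(1/\eps)}$ queries on large uniform spaces. \citet{catalano} showed that empirical estimates of such nested Wasserstein distances can converge more slowly than any polynomial. Our bound gives the order of the exponent and applies to all query algorithms. The two anchor distances, whose exact algorithms in \citet{sato} differ by a factor of about $n$, are therefore exponentially far apart as estimation problems. Proofs are in Appendix~\ref{sec:proofs}.

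\section{Anchors and Queries}
A measured metric set (MMSet) of size $n$ is a pair $S=(\ba,\bC)$ of a probability vector and an $n\times n$ cost matrix. \emph{Throughout, costs lie in $[0,1]$.} We call $S$ \emph{uniform} if every $\ba_i=1/n$, and \emph{metric} if $\bC$ is a metric. The anchor $i$ is represented by $\rho_i=\sum_k\ba_k\delta_{\bC_{ik}}$, whose cumulative distribution function is $H_i$. On the line,
\[
W_p^p(\mu,\nu)=\int_0^1|H_\mu^{-1}(u)-H_\nu^{-1}(u)|^p\,du .
\]
We fix a real $p\ge1$. Implicit constants depend only on $p$.

\textbf{Anchor Energy.} For two MMSets, let $\mathcal E(S^1,S^2)=\sum_{ij}\ba^1_i\ba^2_jW_p^p(\rho^1_i,\rho^2_j)$ and
\[
\AEn_p(S^1,S^2)=2\mathcal E(S^1,S^2)-\mathcal E(S^1,S^1)-\mathcal E(S^2,S^2).
\]

\textbf{Anchor Wasserstein.} We consider order one, with regularization $\lambda\ge0$:
\[
\AW_\lambda(S^1,S^2)=\min_{\bP}\ \sum_{ij}\bP_{ij}W_1(\rho^1_i,\rho^2_j)+\lambda\sum_{ij}\bP_{ij}(\ln\bP_{ij}-1),
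\]
where $\bP$ ranges over the couplings of $\ba^1$ and $\ba^2$. Up to normalization, $\AW_0$ is the third lower bound of \citet{memoli}.

\textbf{Query model.} An algorithm may draw indices from $\ba^1$ and $\ba^2$. A \emph{query} reads one entry of a cost matrix. The algorithm \emph{$\eps$-estimates} a quantity if, on every input, its additive error is at most $\eps$ with probability at least $2/3$. Taking a median of repetitions raises $2/3$ to any constant below one. The algorithm is \emph{nonadaptive} if the positions it reads do not depend on the values read. When we count time, each query, random draw and arithmetic operation has unit cost. The lower bounds count queries only.

\section{Query Complexity of Anchor Distances}
We write
\[
L=\log_2\min\{1/\eps,\ n\eps\},
\]
and $L_0$ denotes a sufficiently large constant. When $n\ge\eps^{-1.01}$ we have $L=\Theta(\log(1/\eps))$, and the two parts of the first theorem match.

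\begin{theorem}[Adaptive queries]\label{thm:ad}
(a) For $\eps\le1/2$, $\AEn_p$ can be $\eps$-estimated with $O(\eps^{-2}\log(1/\eps))$ queries and time, for MMSets with arbitrary sizes and weights.

(b) If $L\ge L_0$, every algorithm that $\eps$-estimates $\AEn_p$ on uniform metric MMSets of size $n$ makes $\Omega(\eps^{-2}L)$ queries. This holds even if all nonzero distances are $1/2$ or $1$ and $S^2$ is known.
\end{theorem}

\begin{theorem}[Nonadaptive queries]\label{thm:non}
If $L\ge L_0$, the nonadaptive query complexity of $\eps$-estimating $\AEn_p$ on uniform MMSets of size $n$ is $\Theta(\eps^{-2}L\log L)$. The lower bound holds for the inputs of Theorem~\ref{thm:ad}(b).
\end{theorem}

It follows that, for uniform weights, $o(n^2)$ queries suffice if and only if $n\eps\to\infty$. In particular, the running time of the sweep line is optimal up to its logarithm for every accuracy $\eps=O(1/n)$.

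\begin{theorem}[Anchor Wasserstein]\label{thm:aw}
There are absolute constants $c,C>0$ such that, for $\eps\le c$, $0\le\lambda\le c\eps^2$ and $n\ge2^{C/\eps}$, the query complexity of $\eps$-estimating $\AW_\lambda$ on uniform MMSets of size $n$ is $2^{\Theta(1/\eps)}$. The lower bound holds for adaptive algorithms on metric inputs, even if $S^2$ is known.
\end{theorem}

\textbf{Rank-based costs.} The robust variant of \citet[Appendix A]{sato} replaces each cost by the fraction of entries of its matrix that are smaller. Our upper bounds on queries for AE hold for this variant too. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\eps^{-2})$ random entries determine the rank of every value within $\eps$, with probability $0.99$. Moving every cost by at most $\eps$ changes $\AEn_p$ by at most $8p\eps$.

\section{Random Walk Anchor Energy}\label{sec:alg}
A \emph{coin} is a distribution on $[-1,1]$. Its mean $\beta$ is its \emph{bias}, and a sample from it is a \emph{flip}. A \emph{population} is a distribution over coins. We may draw independent coins from it and flip each as often as we like.

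\begin{proposition}\label{prop:coins}
$\AEn_p(S^1,S^2)$ is a fixed linear combination of the values of $\E\beta$ and $\E|\beta|$ for six populations. In each, a coin can be drawn without queries and flipped with two nonadaptive queries.
\end{proposition}

For $p=1$, a coin is a pair of anchors $i,j$ with a radius $t$, and its bias is $H_i^1(t)-H_j^2(t)$. The mean $\E\beta$ takes $O(\eps^{-2})$ flips, so the task is to estimate $\E|\beta|$. We may assume here that flips are $\pm1$, by rounding $X$ to $\pm1$ with probabilities $(1\pm X)/2$.

\textbf{Summary of the algorithm:} Let $B_k$ be the sum of the first $k$ flips of a coin. The probability that this walk never returns to zero is exactly $|\beta|$. We follow the walk until it either returns or is so far from zero that a return is very unlikely. To save flips, we abandon walks at random and reweight the survivors, as in randomized truncation \citep{rhee}. The survival probability at time $k$ is the running minimum of
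\[
r_k=\max\{|B_k|/k,\ k^{-1/2}\}.
\]
While the coin looks fair, this probability decays like $k^{-1/2}$, and each doubling of $k$ costs $O(1)$ expected flips. Once the bias is visible, it levels off near $|\beta|$. A walk therefore escapes with probability $|\beta|$, is kept with probability about $|\beta|$, and then has weight about $1/|\beta|$. This gives a bounded second moment at every scale of $\beta$.

\begin{algorithm}[ht]
\caption{One run on one coin, with horizon $K\ge2$}\label{alg:walk}
\DontPrintSemicolon
Draw $U$ uniformly from $(0,1)$. Set $R\leftarrow1$, $B_0\leftarrow0$, $\Lambda\leftarrow16\ln(2K)$.\;
\For{$k=1,\dots,K$}{
Flip the coin and add the result to $B_{k-1}$ to obtain $B_k$.\;
\lIf{$B_k=0$}{\textbf{return} $0$}
\lIf{$B_k^2\ge\Lambda k$}{\textbf{return} $1/R$}
$R\leftarrow\min\{R,r_k\}$\;
\lIf{$R<U$}{\textbf{return} $0$}
}
\textbf{return} $0$
\end{algorithm}

\begin{proposition}\label{prop:walk}
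For every $\beta\in[-1,1]$, the output $Y$ and the number of flips $\tau$ of Algorithm~\ref{alg:walk} satisfy
\[
\bigl|\E Y-|\beta|\bigr|\le2\sqrt{\Lambda/K},\qquad \E Y^2\le10,\qquad \E\tau=O(\log K).
\]
\end{proposition}

\textbf{Time complexity:} Take $K=\lceil C\eps^{-3}\rceil$ and average $Y$ over $\lceil C\eps^{-2}\rceil$ independent coins, for a large constant $C$. Chebyshev's inequality gives an $\eps$-estimate of $\E|\beta|$ in expected time $O(\eps^{-2}\log(1/\eps))$. By Markov's inequality we can stop at a constant multiple of this time. With Proposition~\ref{prop:coins}, this proves Theorem~\ref{thm:ad}(a).

\section{Hiding a Bias at Every Scale}
The lower bound compares two populations. Both contain fair coins and coins of bias $\pm\beta_j$, for $J\approx L$ dyadic scales $\beta_j$. The second has extra mass of order $\eps/(J\beta_j)$ at scale $j$, so each scale contributes about $\eps/J$ to the difference in $\E|\beta|$. We have to show that no rule for flipping a coin is efficient at many scales at once.

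Let $Q$ be the law of a sequence of fair signs. Let $Q_\beta$ be the law of the $\pm1$ flips of a coin whose bias is $+\beta$ or $-\beta$ with equal probability. Let $Z^\beta_k$ be the likelihood ratio of $Q_\beta$ to $Q$ after $k$ flips.

\begin{proposition}\label{prop:scales}
For every bounded stopping time $\tau$,
\[
\sum_{\beta\in\{1/2,\,1/4,\,1/8,\dots\}}\beta^{-2}\ \E_Q\Bigl(\sqrt{Z^\beta_\tau}-1\Bigr)^2\le80\,\E_Q\tau .
\]
\end{proposition}

The usual information bound says that each term is $O(\E_Q\tau)$. The proposition says that their whole sum is, and this yields the extra factor $L$. We then realize the coins as rows of a distance matrix. Since AE reduces to coins, the lower bounds also pass back to the coin problem.

\begin{corollary}\label{cor:nested}
As $\eps\to0$, the worst-case number of flips needed to $\eps$-estimate $\E|\beta|$ is $\Theta(\eps^{-2}\log(1/\eps))$. If the number of flips of each coin is fixed in advance, it is $\Theta(\eps^{-2}\log(1/\eps)\log\log(1/\eps))$.
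\end{corollary}

\section{Conclusion}
With bounded costs and additive error $\eps$, AE can be estimated in time independent of the number of points. We determined its query complexity up to a constant factor when $n\ge\eps^{-1.01}$. The weakly regularized AW distance of order one needs exponentially many queries in $1/\eps$ on large spaces. Two gaps remain. In the window $\eps=n^{-1+o(1)}$, our bounds on the adaptive complexity of AE can differ by a factor $O(\log L)$. For AW, we have not determined the joint dependence on $n$ and $\eps$ when $\eps\ll1/\log n$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds for AE}

\begin{proof}[Proof of Proposition~\ref{prop:coins}]
We use a known representation of $W_p^p$ \citep[see][]{bobkov}. For $p>1$, let $\pi$ be the probability measure on $\{0\le s\le t\le1\}$ with density $p(p-1)(t-s)^{p-2}$. For $p=1$, let $\pi$ be uniform on the diagonal $s=t$. For $x,y\in[0,1]$, integration gives $(y-x)_+^p=\pi\{x\le s,\ t<y\}$. The set of $u$ with $H_\mu^{-1}(u)\le s$ and $H_\nu^{-1}(u)>t$ has length $(H_\mu(s)-H_\nu(t))_+$. Hence
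\[
W_p^p(\mu,\nu)=\int\bigl[(H_\mu(s)-H_\nu(t))_++(H_\nu(s)-H_\mu(t))_+\bigr]\,d\pi(s,t).
\]
To draw a coin, draw $i\sim\ba^1$, $j\sim\ba^2$ and $(s,t)\sim\pi$. To flip it, draw $k\sim\ba^1$ and $l\sim\ba^2$ and return
\begin{equation}\label{eq:flip}
\one\{\bC^1_{ik}\le s\}-\one\{\bC^2_{jl}\le t\}.
\end{equation}
The bias is $H^1_i(s)-H^2_j(t)$. So $\mathcal E(S^1,S^2)$ is the sum of $\E\beta_+=(\E|\beta|+\E\beta)/2$ for this population and for the one with $S^1,S^2$ exchanged. The same applies to the other two terms of $\AEn_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Let the walk run forever, independently of $U$. Put
\[
N_k=\{B_1,\dots,B_k\ne0\},\qquad R_k=\min\{1,r_1,\dots,r_k\},\qquad \sigma=\min\{k\ge1:B_k^2\ge\Lambda k\}.
\]
The ballot theorem \citep[Ch.~III]{feller} states that a uniformly random ordering of $k$ signs with sum $b$ has no zero partial sum with probability $|b|/k$. With the Markov property, it gives
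\begin{equation}\label{eq:ballot}
\Pr(N_k\mid B_k,B_{k+1},\dots)=|B_k|/k .
\end{equation}
Since $\E(B_k/k)=\beta$ and $\E(B_k/k)^2\le\beta^2+1/k$, we get $|\beta|\le\Pr(N_k)\le|\beta|+k^{-1/2}$.

Let $E$ be the event that $\sigma\le K$ and $N_\sigma$ holds. On $E$ we have $Y=\one\{U\le R_{\sigma-1}\}/R_{\sigma-1}$, and otherwise $Y=0$. Integrating over $U$,
\[
\E Y=\Pr(E),\qquad \E Y^2=\E[\one_E/R_{\sigma-1}].
\]
Let $G$ be the event that $|B_k-\beta k|<\frac12\sqrt{\Lambda k}$ for all $1\le k\le K$. By Hoeffding's inequality, $\Pr(G^c)\le2Ke^{-\Lambda/8}\le1/K$. Two facts hold on $G$.
\begin{enumerate}
\item[(i)] If $k\le K$ and $\beta^2k\ge4\Lambda$, then $|B_k|\ge\sqrt{\Lambda k}$, so $\sigma\le k$.
\item[(ii)] $E$ implies $N_K$. Indeed, $\sigma\le K$ forces $|\beta|\sigma>\frac12\sqrt{\Lambda\sigma}$. Hence $|\beta|k>\frac12\sqrt{\Lambda k}$, and so $B_k\neq0$, for $\sigma\le k\le K$.
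\end{enumerate}

\emph{Bias.} By (ii), $\Pr(E)\le|\beta|+K^{-1/2}+K^{-1}$. If $\beta^2K\ge4\Lambda$, then (i) gives $\Pr(E)\ge\Pr(N_K)-K^{-1}\ge|\beta|-K^{-1}$. Otherwise $\Pr(E)\ge0\ge|\beta|-2\sqrt{\Lambda/K}$.

\emph{Number of flips.} For $1\le k<K$, the event $\tau>k$ requires both $N_k$ and $U\le r_k$. By \eqref{eq:ballot},
\[
\Pr(\tau>k)\le\E[r_k|B_k|/k]\le\E r_k^2\le\beta^2+2/k .
\]
We use this when $\beta^2k<4\Lambda$. For the other $k$, (i) gives $\Pr(\tau>k)\le1/K$. Summing, $\E\tau\le4\Lambda+2\ln K+4$.

\emph{Second moment.} Since $R_K\ge K^{-1/2}$, (ii) gives $\E Y^2\le\E[\one_{N_K}/R_K]+1$. If $\beta^2K\le1$, the expectation on the right is at most $\sqrt K\Pr(N_K)\le2$.

Otherwise assume by symmetry that $\beta>0$, and let $m=\lceil\beta^{-2}\rceil\le K$. Let $\ell$ be the largest element of $\{m\}\cup\{j:B_j<\beta j/2\}$. It is a function of $B_m,B_{m+1},\dots$. The process $\exp(\frac\beta2(\beta j-B_j)-\beta^2j/8)$ is a nonnegative supermartingale starting at $1$, and it exceeds $e^{\beta^2j/8}$ when $B_j<\beta j/2$. By the maximal inequality,
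\[
\Pr(\exists j\ge k:B_j<\beta j/2)\le e^{-\beta^2k/8},
\]
so $\E\ell\le m+8\beta^{-2}\le10\beta^{-2}$. For $j\le\ell$ we have $1/r_j\le\sqrt\ell$, and for $j>\ell$ we have $1/r_j\le2/\beta\le2\sqrt\ell$. By \eqref{eq:ballot} and Cauchy--Schwarz,
\[
\E[\one_{N_K}/R_K]\le2\E[\one_{N_m}\sqrt\ell\,]=2\E[\sqrt\ell\,|B_m|/m]\le2\sqrt{10\beta^{-2}\cdot2\beta^2}<9. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}, upper bound]
By Proposition~\ref{prop:coins}, it suffices to estimate $\E|\beta|$ with root mean square error $O(\eps)$, since rescaling $\eps$ by a constant changes $L$ by $O(1)$. We use antithetic multilevel differences \citep{bujok,goda}, but flatten the absolute value near zero at each level. Flips are not rounded here. Let
\[
b=32\ln L,\qquad\theta_k=\sqrt{b/k},\qquad f_k(x)=\min\{|x|,\ 2(|x|-\theta_k)_+\}.
\]
The function $f_k$ is $2$-Lipschitz and within $\theta_k$ of $|x|$. It vanishes for $|x|\le\theta_k$ and equals $|x|$ for $|x|\ge2\theta_k$.

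Let $\bar X_k$ be the mean of $k$ flips of a random coin, and let $\mu_k=\E f_k(\bar X_k)$. For even $k$, let $\bar X',\bar X''$ be the means of the two halves, and put
\[
\Delta_k=f_k(\bar X_k)-\tfrac12f_{k/2}(\bar X')-\tfrac12f_{k/2}(\bar X'').
\]
Then $\E\Delta_k=\mu_k-\mu_{k/2}$.

Fix the coin, and let $\xi=\max\{|\bar X'-\beta|,|\bar X''-\beta|\}$. We have $|\Delta_k|\le2\xi+3\theta_k$, so $\E\Delta_k^4=O(\theta_k^4)$. Hoeffding's inequality gives $\Pr(\xi>\theta_k/2)\le4e^{-b/16}=4/L^2$. Suppose that $\xi\le\theta_k/2$. If $|\beta|\le\theta_k/2$, all three terms of $\Delta_k$ vanish. If $|\beta|\ge4\theta_k$, the three means have the same sign and modulus at least $2\theta_{k/2}$, so again $\Delta_k=0$. By Cauchy--Schwarz,
\[
k\,\E\Delta_k^2\le O(b)\bigl(\one\{\theta_k/2<|\beta|<4\theta_k\}+1/L\bigr).
\]
The indicator is nonzero for at most six powers of two.

Let $k_0<k_1$ be powers of two with $\log(k_1/k_0)=O(L)$ and $k_1=O(b\eps^{-2})$. Summing over the powers of two in $(k_0,k_1]$ gives $\sum_kk\,\E\Delta_k^2=O(b)$ for every coin, and hence for a random coin. Average $\Delta_k$ over $\lceil b/(\eps^2k)\rceil$ fresh coins at each level, and add the averages. This is an unbiased estimate of $\mu_{k_1}-\mu_{k_0}$ with variance $O(\eps^2)$, and it uses $O(\eps^{-2}bL)$ flips. It remains to treat the two ends.

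\emph{Case $\eps\ge n^{-1/2}$.} Here $L=\log_2(1/\eps)$. Take $k_0=1$ and $k_1\asymp b\eps^{-2}$. Then $\mu_{k_0}=0$, because $\theta_1\ge1$, and $|\mu_{k_1}-\E|\beta||=O(\theta_{k_1})=O(\eps)$. This case applies to any population.

\emph{Case $\eps<n^{-1/2}$.} Here $L=\log_2(n\eps)$. Take $k_0\asymp1/(n\eps^2)$ and $k_1\asymp n$. Reading two full rows reveals the bias of a coin. The variable $|\beta|-f_{k_1}(\bar X_{k_1})$ thus costs $2n$ queries, and its second moment is $O(b/n)$. Its average over $\lceil b/(n\eps^2)\rceil$ coins estimates $\E|\beta|-\mu_{k_1}$ with variance $O(\eps^2)$, using $O(b\eps^{-2})$ queries.

For $\mu_{k_0}$, draw $k_0$ entries from every row of each of the two matrices in \eqref{eq:flip}. All draws are independent, even when the two matrices coincide. These $2nk_0=O(\eps^{-2})$ entries supply $k_0$ flips for every coin $(i,j,s,t)$. Average $f_{k_0}(\bar X_{k_0})$ over all $i,j$ and over $(s,t)\sim\pi$. The result has mean $\mu_{k_0}$, and changing one draw changes it by at most $2/(nk_0)$. By the Efron--Stein inequality its variance is $O(1/(nk_0))=O(\eps^2)$.
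\end{proof}

\subsection{Lower bounds for AE}

\begin{proof}[Proof of Proposition~\ref{prop:scales}]
All expectations are under $Q$. Let $X_k$ be the flips, $B_k$ their partial sums, and $V=\sum_{k<\tau}B_k^2$. Fix $\beta\le1/2$ and write $Z=Z^\beta$. By Bayes' rule, the conditional mean of $X_{k+1}$ under $Q_\beta$ is
\[
g_k=\beta\tanh(B_k\operatorname{artanh}\beta).
\]
Thus $Z_{k+1}=Z_k(1+g_kX_{k+1})$ and $g_k^2\le\min\{1/4,\ 4\beta^4B_k^2\}$.

We localize as in the theory of Hellinger processes \citep{jacod}. Let $I_k=\sum_{j<k}g_j^2$ and $\nu=\tau\wedge\min\{k:I_k\ge1\}$. Then $I_\nu\le\min\{2,4\beta^4V\}$. Using $\E Z_\nu=1$, then $2(1-\sqrt z)\le-\ln z$, then optional stopping,
\[
\E(\sqrt{Z_\nu}-1)^2\le-\E\ln Z_\nu=\E\sum_{k<\nu}-\tfrac12\ln(1-g_k^2)\le\E I_\nu .
\]
The event $F=\{\nu<\tau\}$ is determined at time $\nu$. On it $I_\nu\ge1$, so $Q(F)\le\E I_\nu$. Since $z\le2(\sqrt z-1)^2+2$,
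\[
\E[(\sqrt{Z_\tau}-1)^2\one_F]\le\E[(Z_\tau+1)\one_F]=\E[(Z_\nu+1)\one_F]\le2\E[(\sqrt{Z_\nu}-1)^2\one_F]+3Q(F).
\]
Off $F$ we have $Z_\tau=Z_\nu$. Therefore
\[
\beta^{-2}\,\E(\sqrt{Z_\tau}-1)^2\le5\beta^{-2}\,\E I_\nu\le5\,\E\min\{2\beta^{-2},\ 4\beta^2V\}.
\]
For fixed $V$, the minimum is at most $\sqrt{8V}$. As $\beta$ ranges over powers of two, it decays with ratio $1/4$ on both sides of its peak. Its sum over $\beta$ is thus at most $\frac83\sqrt{8V}\le8\sqrt V$. Finally, Cauchy--Schwarz, Doob's $L^2$ inequality and $\E B_\tau^2=\E\tau$ give
\[
\E\sqrt V\le\E\Bigl[\sqrt\tau\max_{k\le\tau}|B_k|\Bigr]\le\sqrt{\E\tau\cdot4\E B_\tau^2}=2\E\tau. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ad}(b) and of the lower bound in Theorem~\ref{thm:non}]
Suppose that an algorithm $\eps$-estimates $\AEn_p$ with $q$ queries.

\emph{Step 1: from AE to coins.} For a graph $\Gamma$ on $n$ vertices, let $S_\Gamma$ be the uniform MMSet with distance $1/2$ between adjacent vertices and $1$ between other distinct vertices. This is a metric. Two anchors of degrees $d$ and $d'$ have $W_p^p=2^{-p}|d-d'|/n$.

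Let $m=4\lfloor n/8\rfloor\in[n/4,n/2]$. Let $\Gamma_0$ be the empty graph on $n$ vertices, and let $\Gamma_1$ be a circulant graph on $n$ vertices of even degree $m/2$. The unknown graph $\Gamma$ consists of a clique on $m$ vertices and an independent set on $n-m$ vertices. Vertex $i$ of the independent set has a row of $m$ signs, with sum $B^{(i)}$, and is joined to the clique vertices at which the sign is $+1$. Clique vertices have degree at least $m/2$, and vertex $i$ has degree $(m+B^{(i)})/2$. The term $\mathcal E(S_\Gamma,S_\Gamma)$ cancels in the difference
\[
\AEn_p(S_\Gamma,S_{\Gamma_1})-\AEn_p(S_\Gamma,S_{\Gamma_0})
=\frac{2^{1-p}}{n^2}\sum_v\Bigl(\Bigl|\deg v-\frac m2\Bigr|-\deg v\Bigr)
=2^{1-p}\Bigl(\psi-\frac m{2n}\Bigr),
\]
where $\psi=n^{-2}\sum_i(-B^{(i)})_+$. Each query reads at most one sign. So we can estimate $\psi$ within $2^p\eps$, with probability at least $7/8$, by reading $q'=O(q)$ signs. This procedure is nonadaptive if the original algorithm is.

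\emph{Step 2: two populations.} Let $\beta_1>\dots>\beta_J$ be the powers of two in
\[
\bigl[\max\{\eps,4/\sqrt n\},\ \min\{1/2,\eps\sqrt n\}\bigr].
\]
Since $\min\{1/\eps,n\eps\}\le\sqrt n$, the ratio of the endpoints is at least $2^L/8$, so $J\ge L-4$. Put $\kappa=100(2^p+4)$, $\eta=\kappa\eps/J$ and $w_j=\eta/\beta_j$. For large $L_0$ we have $\sum_jw_j\le2\kappa/J\le1/4$. Define two laws for a row:
\[
P=\frac12Q+\frac1{2J}\sum_jQ_{\beta_j},\qquad P'=P+\sum_jw_j(Q_{\beta_j}-Q).
\]
Both are probability measures, with $P\ge Q/2$ and $P'\ge P/2$. We draw the rows independently, either all from $P$ or all from $P'$.

By symmetry, the mean of $(-B^{(i)})_+$ is half that of $|B^{(i)}|$. It is at most $\sqrt m/2$ under $Q$ and at least $m\beta_j/2$ under $Q_{\beta_j}$. As $\beta_j\ge2/\sqrt m$,
\[
\E_{P'}\psi-\E_P\psi\ge\frac{n-m}{n^2}\sum_jw_j\frac{m\beta_j}4\ge\frac{\kappa\eps}{32}>2(2^p+4)\eps .
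\]
Under both laws, $\operatorname{Var}\psi\le n^{-3}(m^2\beta_1^2+m)\le\eps^2$. So $\psi$ is within $4\eps$ of its mean with probability at least $15/16$. Thresholding the estimate from Step 1 therefore identifies the law with probability at least $3/4$. By Pinsker's inequality, the Kullback--Leibler divergence between the two laws of the transcript is at least $1/2$.

\emph{Step 3: reduction to one row.} The signs in a row are exchangeable, so for the law of the transcript we may assume that each row is read from left to right. Let $\tau_i$ be the number of signs read in row $i$, so that $\sum_i\tau_i\le q'$. The likelihood ratio of the transcript is the product of the likelihood ratios of the prefixes read. Given the random seed and all other rows, $\tau_i$ is a stopping time for row $i$, and under the first hypothesis that row still has law $P$.

For a stopping time $\tau\le m$, let $\KL_\tau$ denote $\KL(P\|P')$ for the first $\tau$ signs of one row. By the previous paragraph, a bound $\KL_\tau\le\alpha\,\E_P\tau$ for all stopping times implies $\alpha q'\ge1/2$. For a nonadaptive algorithm, the bound is needed only for constant $\tau$.

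Write $Z_j=Z_\tau^{\beta_j}$. At time $\tau$, the density of $P$ with respect to $Q$ is $D=\frac1{2J}\sum_j(1+Z_j)\ge1/2$. The density of $P'$ with respect to $P$ is $1+u$, where $u=\sum_jw_j(Z_j-1)/D$. We have $u\ge-1/2$ and $\E_Pu=0$. Since $-\ln(1+u)\le-u+u^2$ in this range,
\begin{equation}\label{eq:kl}
\KL_\tau\le\E_Q\Bigl[\frac1D\Bigl(\sum_jw_j(Z_j-1)\Bigr)^2\Bigr].
\end{equation}
For any set $T$ of scales, Cauchy--Schwarz with weights $1+Z_j$ gives
\begin{equation}\label{eq:cs}
\frac1D\Bigl(\sum_{j\in T}w_j(Z_j-1)\Bigr)^2\le2J\sum_{j\in T}w_j^2\frac{(Z_j-1)^2}{1+Z_j}\le4J\eta^2\sum_{j\in T}\beta_j^{-2}\bigl(\sqrt{Z_j}-1\bigr)^2 .
\end{equation}

\emph{Step 4: adaptive algorithms.} Let $T$ contain all scales. By \eqref{eq:kl}, \eqref{eq:cs} and Proposition~\ref{prop:scales},
\[
\KL_\tau\le320J\eta^2\,\E_Q\tau\le\frac{640\kappa^2\eps^2}J\,\E_P\tau .
\]
Hence $q=\Omega(\eps^{-2}J)$, which proves Theorem~\ref{thm:ad}(b).

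\emph{Step 5: nonadaptive algorithms.} Let $\tau=k\ge1$ be constant, and let $a=\frac12\ln J$. Call $j$ \emph{fine} if $k\beta_j^2\le a$, and \emph{coarse} otherwise. We always have $\E_Q(\sqrt{Z_j}-1)^2\le2$. So when $T$ is the set of coarse scales, the right side of \eqref{eq:cs} has expectation $O(J\eta^2k/a)$. For a fine scale,
\[
\E_Q(Z_j-1)^2=\tfrac12\bigl[(1+\beta_j^2)^k+(1-\beta_j^2)^k\bigr]-1\le\cosh(k\beta_j^2)-1\le(k\beta_j^2)^2\sqrt J .
\]
The triangle inequality in $L^2(Q)$ then gives
\[
\Bigl\|\sum_{j\text{ fine}}w_j(Z_j-1)\Bigr\|_2\le J^{1/4}\eta k\sum_{j\text{ fine}}\beta_j\le2J^{1/4}\eta\sqrt{ka}.
\]
Split the sum in \eqref{eq:kl} into its coarse and fine parts, and use $D\ge1/2$ for the latter:
\[
\KL_k=O\bigl(\eta^2k\,(J/a+a\sqrt J)\bigr)=O\Bigl(\frac{\eps^2k}{J\log J}\Bigr).
\]
Hence $q=\Omega(\eps^{-2}J\log J)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nested}]
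The upper bounds follow from Proposition~\ref{prop:walk} and from the first case of the upper bound in Theorem~\ref{thm:non}. Conversely, by Proposition~\ref{prop:coins}, an $\eps$-estimator of $\E|\beta|$ with $q$ flips gives an $O(\eps)$-estimator of $\AEn_1$ with $O(q+\eps^{-2})$ queries. It is nonadaptive if the first one is. Apply the two lower bounds with $n\ge\eps^{-2}$.
\end{proof}

\subsection{Bounds for AW}

\begin{proof}[Proof of Theorem~\ref{thm:aw}]
Let $r\ge1$ be an integer. Every distribution on $[0,1]$ is within $W_1$ distance $2/r$ of one whose atoms and masses are all multiples of $1/r$. There are $\binom{2r}r\le4^r$ of those. So the distributions on $[0,1]$ can be partitioned into at most $4^r$ cells of diameter at most $4/r$.

\emph{Regularization.} We use the block approximation of \citet{carlier}. For uniform weights, the regularizer equals $\lambda\KL(\bP\|\ba^1\otimes\ba^2)-\lambda(1+2\ln n)$. Take an optimal plan for $\lambda=0$. For each pair of cells, spread its mass uniformly over the pairs of anchors in those cells. The marginals are preserved, and the transport cost rises by at most $8/r$. The divergence becomes the mutual information of the two cell labels, which is at most $r\ln4$. Taking $r=\lceil\lambda^{-1/2}\rceil$ for $\lambda>0$ gives
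\[
0\le\AW_\lambda+\lambda(1+2\ln n)-\AW_0\le O(\sqrt\lambda)\le\eps/2
\]
when $c$ is small. It is thus enough to prove the upper bound for $\AW_0$ with error $\eps/2$, and the lower bound with error $2\eps$.

\emph{Upper bound.} $\AW_0$ is the Wasserstein distance, with ground metric $W_1$, between the two distributions of anchors. Sample $s$ anchors from each MMSet and $k$ entries from each sampled row. Return the same distance between the resulting empirical objects.

Sampling anchors moves each distribution by at most $4/r+\sqrt{4^r/s}$ in expectation, as one sees by matching within cells. Replacing a row by its sample moves it by at most $k^{-1/2}$ in expectation, because $W_1$ is the $L^1$ distance between cumulative distribution functions. Take $r\asymp1/\eps$, $s\asymp4^r\eps^{-2}$ and $k\asymp\eps^{-2}$ with large constants. The triangle and Markov inequalities give the required estimate with $2sk=2^{O(1/\eps)}$ queries.

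\emph{Lower bound.} Let $d=\lfloor1/(2000\eps)\rfloor$ and $M=2^{\lfloor d/16\rfloor}$. Choose $M$ words in $\{\pm1\}^d$ whose pairwise inner products have modulus at most $d/2$. They exist, since random words fail with probability at most $M^2e^{-d/8}<1$. Any two of the $2M$ words and negated words differ in at least $d/4$ coordinates.

Let $h=\lfloor n/4\rfloor$. Given a list $x_1,\dots,x_h$ of chosen words, we build a uniform MMSet as follows. It has $2h$ \emph{active} points, of types $\pm x_1,\dots,\pm x_h$, at mutual distance $1/2$. The remaining points are \emph{passive} and are at mutual distance $1$. They are divided in a fixed way into $d$ groups of size at least $n/(3d)$. The distance from an active point of type $y$ to a passive point of group $k$ is
\[
\frac58+\frac{2k-1+y_k}{8d}\in\Bigl[\frac58,\frac78\Bigr].
\]
All nonzero distances lie in $[1/2,1]$, so this is a metric. Its anchors have three properties.
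\begin{itemize}
\item The passive anchor distributions do not depend on the list, because types come in opposite pairs.
\item An active anchor distribution depends only on the type. The displayed distance is nondecreasing in $k$, so the monotone coupling of two active anchors matches equal groups. Different types are therefore at $W_1$ distance at least $\frac d4\cdot\frac1{3d}\cdot\frac1{4d}=\frac1{48d}$.
\item An active anchor distribution has mean at most $11/16+O(1/n)$, and a passive one has mean at least $13/16-O(1/n)$. Their $W_1$ distance also exceeds $1/(48d)$.
\end{itemize}

Let $S^2$ come from a fixed list that uses each word $\lfloor h/M\rfloor$ or $\lceil h/M\rceil$ times. We draw the list for $S^1$ in one of two ways. In the first, the $x_i$ are independent and uniform over all $M$ words. Then $\AW_0$ is at most the total variation distance between the word frequencies of the two lists. This has expectation at most $\sqrt{M/h}+M/h$, so for large $C$ we have $\AW_0\le\eps$ with probability at least $0.99$.

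In the second, we choose a uniformly random half of the words, and draw the $x_i$ independently and uniformly from that half. A fraction at least $(h-M)/n\ge1/5$ of the anchors of $S^2$ come from the other half. Each of them is at distance at least $1/(48d)$ from every anchor of $S^1$. Hence $\AW_0\ge1/(240d)\ge8\eps$.

A $2\eps$-estimator thus distinguishes the two cases with advantage at least $0.3$. A query involves at most one $x_i$, which we may reveal in full. The list is exchangeable, so we may assume that an algorithm with $q\le h$ queries sees $x_1,\dots,x_q$. In both cases, a word repeats among these with probability at most $q^2/M$. In both cases, conditionally on no repetition, they form a uniform sequence of distinct words. The advantage is therefore at most $q^2/M$, and $q\ge\sqrt{0.3M}=2^{\Omega(1/\eps)}$.
\end{proof}

\end{document}
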